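# The Spotlight Threshold Effect Fails with Three Researcher Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among venues, and a venue's impact is the average type of the authors in its regular session. With two researcher types, spotlight labeling has a threshold effect: it raises all impacts when a less competitive venue adopts it, and lowers them when a more competitive one does. The extension to more types was left open. We show that it is false for all utility exponents $\alpha\in(0,1)$ and $\beta>1$.

With three types, the venues whose spotlight raises every impact can form any prescribed set, while every other venue's spotlight lowers every impact. A spotlight at the top venue can raise every impact in some instance exactly when the ratio $R$ of highest to lowest type may exceed $\big(\frac{p+1}{p-1}\big)^2$, where $p=\beta/(1-\alpha)$. For $R$ arbitrarily close to 1, every $m\times m$ sign matrix describes the spotlight effects among the lower $m$ venues of some instance with $m+1$ venues and $2m+5$ types. The top venue must be exempted: if $R^p\le 3/2$, its spotlight always lowers its own impact.

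The examples use sufficiently small spotlights and one selection rule shared by all venues, and their equilibria are unique and globally attracting. The impossibility results hold for spotlights of every size.

## 1 Introduction

A conference that labels some papers as "spotlight" changes how researchers spend their time, and so changes who publishes everywhere else. Wang, Wu and Xu [2025] study this effect in a game where researchers respond to venue impacts and impacts are determined by who publishes. For two researcher types, their Theorem 4.3 gives a simple answer. There is a threshold venue. A spotlight below it raises the impact of every venue, and a spotlight at or above it lowers the impact of every venue. They support the same conclusion for five types by simulation and list its proof as future work.

An extension looks plausible. The spotlight of the top venue takes a larger share of time from stronger researchers, so its direct effect on every regular session is negative, for any number of types. However, researchers then react to the new impacts. With two types, this reaction cannot reverse the direct effect at a unique equilibrium. We show that with more types it can, and that very little of the threshold effect remains.

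Call the ratio of the highest to the lowest type the *spread*. Let $\alpha,\beta$ be the utility exponents, and set $p=\beta/(1-\alpha)$ and $R^*=\big(\frac{p+1}{p-1}\big)^2$. Our results are as follows.

**Three types allow any set of winners.** For any number $k\geq2$ of venues and any subset of them, there is a three-type instance in which a small spotlight inside the subset raises all impacts and one outside it lowers all impacts (Theorem 4.1). In particular, the threshold effect can be exactly reversed. The spread of this instance may be large.

**A sharp boundary.** If the spread is at most $R^*$, a spotlight of any size at the top venue lowers some impact (Theorem 4.3). With any larger bound on the spread, three types and sufficiently many venues, a small one can raise all impacts (Corollary 4.4).

**Nearly equal types allow any sign matrix.** With spread arbitrarily close to 1 and $2m+5$ types, the signs of the effects of small spotlights among the lower $m$ of $m+1$ venues can all be prescribed independently (Theorem 5.1).

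**What survives.** If the spread $R$ satisfies $R^p\le3/2$, a spotlight of any size at the top venue lowers that venue's own impact (Theorem 5.3). It may still raise the impact of every other venue.

The examples satisfy all the cost assumptions of Wang et al. They do not exploit equilibrium selection or instability: before and after labeling, best-response dynamics converge to a single equilibrium from every starting point.

Section 2 recalls the model. Section 3 reduces the construction of examples to the construction of matrices. Section 4 treats three types, Section 5 treats nearly equal types, and Section 6 concludes. Proofs are in the appendix.

### 1.1 Related Work

**Models of publication.** The closest work is Wang et al. [2025], from which we take the model and the best-response formula. They also state that the equilibrium is unique for two types and conjecture this for more types. We use neither statement and prove uniqueness for our examples directly. Ductor et al. [2020] study competition between a general journal and field journals, and Zhang et al. [2022] study how authors respond to a conference's review policy. We know of no earlier proof or refutation of the threshold effect beyond two types.

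**Paradoxes in comparative statics.** The passage from two types to three parallels the transfer paradox. In a two-agent exchange economy, a donor cannot gain from a transfer at a stable equilibrium [Balasko, 2014]. With three agents this is possible even under global stability [Chichilnisky, 1980; Rao, 1992]. Theorem 5.1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [Debreu, 1974], although here all researchers share one utility function and have ordered costs. The constant in Lemma 3.1 is the classical contraction coefficient of Birkhoff [1957]. For contraction arguments in related equilibrium systems, see Allen et al. [2024].

## 2 A Model of Publication Choice with Spotlights

**Notation.** We write $A_i$ for a row of a matrix and $A_{:,j}$ for a column. "Increasing" and "decreasing" are always strict. Products, ratios, powers and inequalities of vectors are entrywise. Fix $\alpha\in(0,1)$ and $\beta>1$, so that $p=\beta/(1-\alpha)>1$.

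An *instance* has $n\ge2$ types $0<\theta_1<\dots<\theta_n$ with masses $\mu_i>0$, and $k\ge2$ venues. Its spread is $\theta_n/\theta_1$. A paper at venue $j$ costs type $i$ an amount $c_{ij}>0$. Every instance in this paper satisfies the three conditions of Wang et al.:

1. *Ordered venues:* $c_{ij}$ is increasing in $j$.
2. *Monotone cost ratio (MCR):* for $i<i'$, the ratio $c_{ij}/c_{i'j}$ is increasing in $j$.
3. *Non-competitive venue:* $c_{i1}$ does not depend on $i$.

Venue $k$ is the *top venue*. Given impacts $v>0$, type $i$ chooses publication numbers $a_{ij}\geq0$ to maximize $\sum_j a_{ij}^\alpha v_j^\beta$ subject to $\sum_j c_{ij}a_{ij}\le1$.

**Spotlights.** A spotlight at venue $s$ adds one more option, with impact $\gamma v_s$ and cost $r_ic_{is}$. Here $\gamma>1$ and $r_1>\dots>r_n\ge1$, the latter being Assumption 3 of Wang et al. Write
$$w_{ij}=c_{ij}^{-\alpha/(1-\alpha)},\qquad \gamma^p r_i^{-\alpha/(1-\alpha)}=\eta\rho_i .$$
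We call the positive increasing vector $\rho$ the *selection rule* and the scalar $\eta$ the *intensity*. The case $\eta=0$ means no spotlight. In our examples all venues share one rule, so the markups $r_i$ at different venues are proportional. This is also the convention in the simulations of Wang et al.

**Best responses and equilibrium.** The first-order conditions give the numbers of regular papers:
$$a_{ij}=\frac{w_{ij}^{1/\alpha}v_j^p}{Z_i(v)},\qquad Z_i(v)=\sum_l w_{il}v_l^p+\eta\rho_iw_{is}v_s^p. \tag{1}$$
The *author mix* of venue $j$ is the probability vector $Q_j$ with $Q_{ji}\propto\mu_ia_{ij}$. Best-response dynamics replace $v$ by $Q\theta$, and an *equilibrium* is a fixed point. As in Wang et al., $v_j$ is the impact of the regular session.

**Definition 1 (Sign matrix).** An instance with a selection rule *has sign matrix* $M\in\{\pm1\}^{k\times k}$ if the following hold for all sufficiently small $\eta>0$.

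- Without a spotlight, and with a spotlight of intensity $\eta$ at any one venue, there is a unique equilibrium. Best-response dynamics converge to it from every positive starting vector.
- The change in the equilibrium impact of venue $j$ caused by a spotlight at venue $s$ has sign $M_{js}$.

Small intensity corresponds to rare labels. Type $i$ writes $\gamma^{-\beta/\alpha}(\eta\rho_i)^{1/\alpha}$ spotlight papers per regular paper at venue $s$. So the venue has one spotlight paper per $\Omega$ regular papers exactly when
$$\eta\Big(\sum_iQ_{si}\rho_i^{1/\alpha}\Big)^\alpha=\gamma^\beta\Omega^{-\alpha}.$$
For the fit $\gamma=(\log\Omega)^{1.77}$ of Wang et al., the right side tends to zero as $\Omega$ grows. In our examples the equilibrium is continuous in small $\eta$. Hence each sufficiently large $\Omega$ is attained at every venue by a small intensity, for which $r_n\ge1$.

For comparison, we record the two-type threshold effect with its hypotheses made explicit.

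**Observation 2.1 (after Wang et al., Theorem 4.3).** Suppose $n=2$, all venues share a selection rule, and the equilibria being compared are unique. Then the venues whose spotlight raises all impacts form an initial segment, and those whose spotlight lowers all impacts form a final segment. At most one venue is in neither segment.

## 3 Properties of the Equilibrium Response

We repeatedly use a standard fact about likelihood ratios. Reweighting a full-support distribution on types by an increasing positive function raises the mean of every increasing function, and reweighting by a decreasing function lowers it. By MCR, each $Q_{j+1}$ is an increasing reweighting of $Q_j$. In particular, equilibrium impacts are increasing in $j$.

### 3.1 How Far Reweighting Can Move an Impact

Set
$$\tau(R)=\frac{\sqrt R-1}{\sqrt R+1}=\tanh\frac{\log R}{4},$$
so that $p\,\tau(R)>1$ if and only if $R>R^*$.

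**Lemma 3.1.** Let $q$ be a distribution on types of spread at most $R$, and let $\hat q_i\propto q_i\theta_i$. Then $\|\hat q-q\|_1\le2\tau(R)$. If $1\le\chi_i\le K$ for all $i$, reweighting $q$ by $1/\chi$ multiplies the mean type by at most $K^{\tau(R)}$.

### 3.2 Coordinates Centered at an Equilibrium

Fix an equilibrium $v$ without a spotlight. We use the following matrices.

| Symbol | Meaning |
|---|---|
| $S_{ij}=c_{ij}a_{ij}$ | share of type $i$'s budget spent at venue $j$ |
| $\sigma_{ij}=\rho_iS_{ij}$ | shares scaled by the selection rule |
| $Q_{ji}$ | author mix of venue $j$, so that $v=Q\theta$ |
| $P_{ji}=Q_{ji}\theta_i/v_j$ | author mix weighted by type |
| $B=P-Q$ | their difference, which satisfies $B\mathbf 1=0$ |

Write a general impact vector as $v\,e^{u}$. By (1), with a spotlight at $s$ the dynamics become $u\mapsto T(u)$, where
$$T_j(u)=\log\frac{\sum_iP_{ji}/h_i(u)}{\sum_iQ_{ji}/h_i(u)},\qquad h_i(u)=\sum_lS_{il}e^{pu_l}+\eta\,\xi_ie^{pu_s}, \tag{2}$$
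and $\xi=\sigma_{:,s}$. We also allow other nonnegative vectors $\xi$ in (2).

**Definition 2 (Configuration).** A *configuration* $(\theta,\sigma,Q)$ consists of a positive vector $\theta$, a nonnegative $n\times k$ matrix $\sigma$ with positive row sums $\rho_i$, and a row-stochastic $k\times n$ matrix $Q$. These determine $S,v,P,B$ and $T$ as above. The configuration is *stable* if, for $\eta=0$, every orbit of $T$ converges to $0$ and $pBS$ has spectral radius less than 1. Its *response operator* is then
$$L=-(I+pBS)^{-1}B .$$

Note that $L\mathbf 1=0$.

**Lemma 3.2.**

(a) Stability persists under small changes of the configuration. For a stable configuration and small $\eta\geq0$, the map $T$ has a unique fixed point. It attracts every orbit and equals $\eta L\xi+O(\eta^2)$.

(b) Every configuration whose spread $R$ satisfies $2p\tau(R)<1$ is stable.

### 3.3 From Configurations to Instances

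Call a configuration *admissible* if it satisfies the following conditions.

- **(C1)** The vectors $\theta$ and $\rho$ are increasing.
- **(C2)** We have $\sigma>0$, and $\sigma_{i+1,j}/\sigma_{ij}$ is increasing in $j$ for each $i<n$. Equivalently, $\sigma_{i,j+1}/\sigma_{ij}$ is increasing in $i$ for each $j<k$.
- **(C3)** For some vector $y>0$, we have $Q_{ji}\propto y_i\sigma_{ij}^{1/\alpha}$ for every $j$.
- **(C4)** The ratio $\sigma_{nj}/v_j^p$ is decreasing in $j$.

**Lemma 3.3.** Every admissible configuration arises at an equilibrium of an instance with types $\theta$ and selection rule $\rho$.

So a stable admissible configuration in which $L\sigma$ has no zero entry gives an instance whose sign matrix is the sign pattern of $L\sigma$.

## 4 The Three-Type Case: Reversal and Its Boundary

### 4.1 Any Set of Venues Can Raise All Impacts

**Theorem 4.1.** Let $m\ge1$ and $M_1,\dots,M_{m+1}\in\{\pm1\}$.

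(a) There is an instance with three types and $m+1$ venues, and a selection rule, with sign matrix $M_{js}=M_s$.

(b) For every $R>R^*$, there is an instance with three types, spread at most $R$ and some number $k\ge m+1$ of venues, and a selection rule, with sign matrix $M_{js}=M_{\min(s,m+1)}$.

Taking the signs $-1,\dots,-1,+1,\dots,+1$ reverses the threshold effect. Alternating signs rule out a threshold in either direction, even one that depends on the affected venue $j$. By Observation 2.1, two types cannot do this.

**Idea of the construction.** Start with two venues. The lower one mixes low and middle types, and the upper one mixes middle and high types. A spotlight that mainly occupies high types first lowers the upper venue's impact. Middle types then move time to the lower venue. This raises its impact and draws in still more of their time. Their departure also improves the mix at the upper venue, which is what stops the process.

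We tune the feedback at the lower venue to have gain slightly above 1, so that the process stops only after the upper venue has more than recovered. A spotlight that occupies middle and high types almost equally starts the same process in the opposite direction. Splitting the lower venue into near-copies then lets us choose between these two behaviors separately for each copy. The proof is in Appendix A.3.

For two types, Wang et al. also observe that reserving the spotlight for the high type lowers all impacts. This conclusion can be reversed as well.

**Corollary 4.2.** The instances of Theorem 4.1 can be chosen so that a sufficiently small spotlight open only to the highest type raises every impact, whichever venue adopts it.

### 4.2 The Spread Needed for Reversal

**Theorem 4.3.** Consider any instance of spread at most $R^*$. Let $v$ be any equilibrium without a spotlight, and let $v'$ be any equilibrium with a spotlight of positive intensity at the top venue. Then $v'_j<v_j$ for some $j$.

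The proof is in Appendix A.4. Together with Theorem 4.1(b), it gives an exact boundary.

**Corollary 4.4.** A spotlight at the top venue raises every impact in some instance of spread at most $R$ if and only if $R>\big(\frac{p+1}{p-1}\big)^2$. In that case three types suffice, with equilibria that are unique and globally attracting.

The simulations of Wang et al. use $\alpha=0.2$, $\beta=2$ and spread 25. For these exponents $R^*=49/9$. So the pattern they observe is not forced by their exponents and range of types.

## 5 The Many-Type Case: Nearly Equal Researchers

### 5.1 Every Sign Matrix Occurs

Theorem 4.3 might suggest that a threshold returns when the spread is small. It does not.

**Theorem 5.1.** Let $R>1$, $m\geq1$ and $M\in\{\pm1\}^{m\times m}$. There is an instance with $m+1$ venues, $2m+5$ types and spread at most $R$, and a selection rule, with sign matrix
$$\begin{pmatrix}M&\mathbf 1\\-\mathbf 1^{\top}&-1\end{pmatrix}.$$

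**Idea of the construction.** One rare "star" type has a substantial presence only at the top venue. Every spotlight occupies the stars and so lowers the top venue's impact. Other researchers then withdraw time from the top venue. We arrange that, up to a term common to all of them, the time released cancels the time they spend on the spotlight. The leading effect on the lower venues is then zero.

What remains is governed by small cost differences within two clusters of nearly identical types. It is a weighted difference of two Gram matrices, and such a difference can be any matrix. The proof is in Appendix A.5.

The signs in Theorem 5.1 come from nonzero first-order effects. For examples of this kind, the number of types is optimal up to a constant factor.

**Observation 5.2.** For some $M\in\{\pm1\}^{m\times m}$, every stable configuration in which a submatrix of $L\sigma$ has sign pattern $M$ has at least $c_1m$ types, where $c_1>0$ is an absolute constant.

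Indeed, $L\mathbf 1=0$ gives $\operatorname{rank}(L\sigma)\le n-1$. Alon, Frankl and Rödl [1985] show that for some $m\times m$ sign patterns, every real matrix with that pattern has rank at least $c_1m$.

### 5.2 The Top Venue Lowers Its Own Impact

**Theorem 5.3.** Consider any instance whose spread $R$ satisfies $R^p\le3/2$. Let $v$ be any equilibrium without a spotlight, and let $v'$ be any equilibrium with a spotlight of positive intensity at the top venue. Then $v'_k<v_k$.

The proof is in Appendix A.6. Thus Theorem 5.1 cannot be extended to prescribe the whole sign matrix. Conversely, the last column in Theorem 5.1 shows that Theorem 5.3 cannot be extended to any other venue, however small the spread.

## 6 Conclusions and Future Work

The threshold effect of spotlight labeling depends on having two researcher types. With more types, the position of a venue in the competitiveness order does not determine whether its spotlight helps or harms the others. Predicting this requires quantitative information about costs and author mixes.

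Two questions remain. Our examples use rare labels and selection rules chosen for the construction, and we have not determined which patterns occur at a prescribed large spotlight fraction. We also do not know whether the hypothesis $R^p\le3/2$ in Theorem 5.3 can be relaxed to $R\le R^*$. By Corollary 4.4, it cannot be relaxed further.

## A Deferred Proofs

### A.1 The proof of Observation 2.1

For $x>0$, let $V_j(x)$ be the mean type under the weights $(\mu_1w_{1j}^{1/\alpha},\,x\mu_2w_{2j}^{1/\alpha})$. It is increasing in $x$. By (1), equilibria correspond to the zeros of
$$f(x)=xZ_2(V(x))-Z_1(V(x)),$$
which is negative for small $x$ and positive for large $x$.

Let $x^*$ be the zero without a spotlight. With a spotlight at $s$,
$$f(x^*)=\eta V_s(x^*)^p\,(x^*\rho_2w_{2s}-\rho_1w_{1s}).$$
The unique new zero lies above $x^*$ if this is negative, and below $x^*$ if it is positive. By MCR, $w_{2s}/w_{1s}$ is increasing in $s$, which gives the claim. ∎

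### A.2 The proofs of Lemmas 3.1–3.3

**Lemma 3.1.** If a set of types has $q$-mass $t$, its $\hat q$-mass is at most $Rt/(Rt+1-t)$. The excess of this quantity over $t$ is largest at $t=1/(1+\sqrt R)$, where it equals $\tau(R)$. This proves the first claim. It also gives
$$|\mathbb E_{\hat q}f-\mathbb E_qf|\le\tau(R)\,(\max f-\min f)\quad\text{for every } f. \tag{3}$$

Now let $q^t\propto q\chi^{-t}$ for $t\in[0,1]$. The derivative of $\log\mathbb E_{q^t}\theta$ is $\mathbb E_{q^t}\log\chi-\mathbb E_{\widehat{q^t}}\log\chi$. By (3) this is at most $\tau(R)\log K$. Integrating proves the second claim. ∎

**Lemma 3.2.** For $\eta=0$, differentiating (2) gives $DT(u)=-pB(u)S(u)$. Here $B(u)=P(u)-Q(u)$, the rows of $P(u)$ and $Q(u)$ are those of $P$ and $Q$ reweighted by $1/h(u)$, and $S(u)_{il}=S_{il}e^{pu_l}/h_i(u)$. Since $S(u)$ is stochastic, Lemma 3.1 gives $\|DT(u)\|_\infty\le2p\tau(R)$. Together with $T(0)=0$, this proves (b).

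For (a), choose a norm and a closed ball $\mathcal U$ about $0$ with $\max_{\mathcal U}\|DT\|<1$. Then $T(\mathcal U)\subset\operatorname{int}\mathcal U$. Each $|T_j|$ is bounded by the logarithm of the spread. So one compact cube $\mathcal C$ contains the range of $T$ for all nearby configurations and all $\eta\geq0$.

The open sets $T^{-t}(\operatorname{int}\mathcal U)$, $t=1,2,\dots$, are nested and cover $\mathbb R^k$. Hence $T^t(\mathcal C)\subset\operatorname{int}\mathcal U$ for some $t$. The three properties
$$\max_{\mathcal U}\|DT\|<1,\qquad T(\mathcal U)\subset\operatorname{int}\mathcal U,\qquad T^t(\mathcal C)\subset\operatorname{int}\mathcal U$$
persist under small changes of the configuration and of $\eta$. They imply that there is a unique fixed point and that it attracts every orbit. This fixed point is $0$ when $\eta=0$.

Finally, $\partial_\eta T=-B\xi$ at $(u,\eta)=(0,0)$. The implicit function theorem gives the expansion. ∎

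**Lemma 3.3.** With $v=Q\theta$, set
$$w_{ij}=\frac{\sigma_{ij}}{\sigma_{i1}}\Big(\frac{v_1}{v_j}\Big)^p,\qquad c_{ij}=w_{ij}^{-(1-\alpha)/\alpha},\qquad \mu_i\propto y_i\rho_i\sigma_{i1}^{1/\alpha-1}.$$
Then $c_{i1}=1$, and (C2) gives MCR. By (C2) and (C4), $w_{i,j+1}/w_{ij}\le w_{n,j+1}/w_{nj}<1$, so costs are increasing in $j$.

Without a spotlight, $Z_i(v)=v_1^p\rho_i/\sigma_{i1}$. So the budget shares are $w_{ij}v_j^p/Z_i=\sigma_{ij}/\rho_i$. For fixed $j$, the quantity $\mu_iw_{ij}^{1/\alpha}/Z_i$ is proportional to $y_i\sigma_{ij}^{1/\alpha}$. Thus the author mix is $Q$, and $v$ is an equilibrium. ∎

### A.3 The proof of Theorem 4.1 and Corollary 4.2

We first construct a configuration with two venues.

**Lemma A.1.** Fix a sign $M_*$. There is a stable configuration with three increasing types and two venues such that:

- the rows of $\sigma$ are $(1,z_i)$ with $0<z_1<z_2<z_3$, and (C3) holds;
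- $L(0,1,1)^\top<0$ and $L(0,0,1)^\top>0$;
- both entries of $Lz$ have sign $M_*$.

We may also require either one of the following: (i) $mz_3<(v_2/v_1)^p$, for a given $m$; (ii) the spread is at most a given $R>R^*$.

*Proof.* The types will be $(1,\,1/\nu,\,\vartheta/\nu)$ with $1<\vartheta\le1+\frac1{2p}$. For (ii), fix $1/\nu\in(R^*,R)$ and $\vartheta\le R\nu$. For (i), we first work at the limit $\nu=0$. This is legitimate because $T$ and $L$ depend only on $P$, $Q$ and $S$, which remain defined there.

*Step 1: tuning the feedback.* For $t\in[0,1]$ and $\omega\geq0$, let
$$\psi(Y)=\frac Y{1+Y}-\frac{\nu Y}{1+\nu Y},\qquad g_\omega(t)=p\,t\,\psi\big(\omega(1-t)\big),\qquad G(\omega)=\max_tg_\omega(t).$$
The supremum of $\psi$ is $\tau(1/\nu)$ if $\nu>0$, and is 1 if $\nu=0$. So $p\psi(Y_0)>1$ for some $Y_0$. Taking $t=1-Y_0/\omega$ shows that $G(\bar\omega)>1$ for some large $\bar\omega\ge1$. Also, $G$ is continuous and $G(0)=0$.

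Put
$$\kappa=\frac1{2p\bar\omega},\qquad c_0=\frac{p(\vartheta-1)\kappa^2}2.$$
Since $0\le\psi(Y)\le\min(1,Y)$,
$$\omega\le\bar\omega\ \text{ and }\ g_\omega(t)\ge\tfrac12\quad\Longrightarrow\quad t\in[\kappa,1-\kappa]. \tag{4}$$

Let $C>0$ be a constant, to be chosen in Step 3. Let $\delta\to0$ and $\epsilon=C\delta$. Choose $\omega<\bar\omega$ with $G(\omega)=1+c_0\epsilon$, and let $t_2$ maximize $g_\omega$. By (4), $t_2\in[\kappa,1-\kappa]$. Set
$$t_1=0,\qquad t_3=1-\delta,\qquad z_i=\frac{t_i}{1-t_i},\qquad Y=\omega(1-t_2),\qquad \epsilon'=\epsilon\Big(\frac{z_2}{z_3}\Big)^{1/\alpha}.$$
Then $S_i=(1-t_i,t_i)$. Because $\alpha<1$, we have $\epsilon'/\delta=o(\epsilon)$. Define the mixes by
$$Q_1\propto(1,\nu Y,\nu Y\epsilon'),\quad P_1\propto(1,Y,\vartheta Y\epsilon'),\quad Q_2\propto(0,1,\epsilon),\quad P_2\propto(0,1,\vartheta\epsilon).$$

*Step 2: stability.* For $\eta=0$, the map $T$ depends only on $x=p(u_2-u_1)$, and we may take $h_i=1-t_i+t_ie^x$. Put
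$$t_i(x)=t_ie^x/h_i,\qquad A_j(x)=p\sum_iB_{ji}(x)\,t_i(x),$$
where $B(x)$ is the reweighted matrix from the proof of Lemma 3.2. The induced map on $x$ fixes $0$ and has derivative $A_1(x)-A_2(x)$. The rows of $pBS$ are $(-A_j(0),A_j(0))$, so its eigenvalues are $0$ and $A_2(0)-A_1(0)$. Stability therefore follows from
$$\sup_x|A_1(x)-A_2(x)|<1. \tag{5}$$

Write $t=t_2(x)$. At venue 1, type 1 has unnormalized weight 1. Type 2 has weight $Y/h_2=\omega(1-t)$ in $P_1(x)$, and $\nu$ times this in $Q_1(x)$. Since $h_3\ge\delta$, type 3 has weight $O(\epsilon'/\delta)$ in both. Hence, uniformly in $x$,
$$A_1(x)=g_\omega(t)+o(\epsilon).$$

At venue 2, writing $\tilde\epsilon=\epsilon h_2/h_3$, we have
$$A_2(x)=p\,\big(t_3(x)-t\big)\,\frac{(\vartheta-1)\tilde\epsilon}{(1+\tilde\epsilon)(1+\vartheta\tilde\epsilon)}\in\big[0,\tfrac12\big].$$
If $t\in[\kappa,1-\kappa]$, then $x$ lies in a fixed bounded interval. On it, $t_3(x)=1-o(1)$ and $h_2/h_3=(1+o(1))\,t_2/t$. So
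$$A_2(x)\ge(1-o(1))\,p(\vartheta-1)\kappa^2\epsilon=(2c_0-o(1))\epsilon,$$
and $A_1-A_2\le1-(c_0-o(1))\epsilon$. For all other $t$, (4) gives $A_1-A_2\le\frac12+o(1)$. Everywhere, $A_1-A_2\ge-\frac12-o(1)$. This proves (5) for small $\delta$.

*Step 3: signs.* From now on, write $A_j=A_j(0)$. We have $A_1=1+(c_0+o(1))\epsilon$ and $A_2\le p(\vartheta-1)\epsilon=2c_0\epsilon/\kappa^2$. With (5), this gives
$$0<A_1-1<A_2<\frac3{\kappa^2}(A_1-1).$$
For any vector $\xi$, let $b=B\xi$ and $F=(A_1-1)b_2-A_2b_1$. Inverting the $2\times2$ matrix $I+pBS$ gives
$$L\xi=\frac1{1-A_1+A_2}\begin{pmatrix}F+b_2-b_1\\F\end{pmatrix}.$$
Consequently,
$$0\le b_2<b_1\ \Longrightarrow\ L\xi<0,\qquad\qquad b_2>\frac{3|b_1|}{\kappa^2}\ \Longrightarrow\ L\xi>0. \tag{6}$$

The rows of $B$ are
$$B_1=\psi(Y)(-1,1,0)+O(\epsilon'),\qquad B_2=(1+o(1))(\vartheta-1)\epsilon\,(0,-1,1),$$
where $1/p\le\psi(Y)\le1$. We apply (6) three times.

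- For $\xi=(0,1,1)^\top$, we have $b_2=0<b_1$, so $L\xi<0$.
- For $\xi=(0,0,1)^\top$, we have $b_1=o(\epsilon)$ and $b_2\sim(\vartheta-1)\epsilon$, so $L\xi>0$.
- For $\xi=z$, we have $b_1=\psi(Y)z_2+o(1)$ with $\psi(Y)z_2\in[\kappa/p,1/\kappa]$, and $b_2\to(\vartheta-1)C$. Choose $(\vartheta-1)C<\kappa/p$ if $M_*=-1$, and $(\vartheta-1)C>3/\kappa^3$ if $M_*=+1$.

Now fix a sufficiently small $\delta$.

*Step 4: removing the zeros.* In case (i), raise $\nu$ to a small positive value, keeping $Y,\epsilon,\epsilon'$ and the $t_i$ fixed. Only $Q_1$ changes. The $h_i$ are bounded away from zero, so $Q_1(x)$ changes by $O(\nu)$ uniformly in $x$. Thus (5) and the three signs persist. Moreover, $v_1$ stays bounded while $v_2\ge1/\nu$, so (i) holds for small $\nu$.

In both cases we now have a stable configuration with $P_{ji}\propto Q_{ji}\theta_i$ and $Q_{2i}\propto Q_{1i}z_i^{1/\alpha}$. Raise $z_1$ to a small positive value, keeping $Q_1$ fixed and defining $Q_2$ by the last formula. Then (C3) holds with $y=Q_1$. Stability persists by Lemma 3.2(a), and the strict inequalities persist by continuity. ∎

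**Proof of Theorem 4.1.** Apply Lemma A.1 with $M_*=M_{m+1}$, and call the result the *core*. Denote its impacts by $\bar v_1,\bar v_2$. For part (a), use (i) and put $N=1$. For part (b), use (ii) and take $N$ large. In either case,
$$mz_3<N(\bar v_2/\bar v_1)^p.$$
Slightly perturbing $(0,1,1)^\top$ and $(0,0,1)^\top$ gives increasing vectors $\xi^{-1}$ and $\xi^{+1}$, whose responses in the core are negative and positive respectively.

Let $k=m+N$. Choose positive weights $d_1>\dots>d_m$ summing to 1, and $d_{m+1}>\dots>d_k$ summing to 1. Take them close enough to uniform that
$$d_{m+1}z_3/\bar v_2^{\,p}<d_m/\bar v_1^{\,p}.$$
Keep the core's $\theta$ and $y$. For $\lambda\ge0$, define $Q$ by (C3) and put
$$\sigma_{:,j}=\begin{cases}d_j\big(\mathbf 1+\lambda^{m+1-j}\,\xi^{M_j}\big),&j\le m,\\[2pt] d_j\,z^{\,1+(j-m)\lambda},&j>m.\end{cases}$$

At $\lambda=0$, the first $m$ venues are copies of the core's first venue, and the others are copies of its second. The total budget share of each class equals that of the corresponding core venue. The ranges of $T$ and $B$ consist of vectors that are constant on each class, and on such vectors $T$ and $BS$ act as in the core. Hence this configuration is stable, and its response operator is that of the core with rows repeated. By Lemma 3.2(a), stability holds for small $\lambda>0$.

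We check admissibility for small $\lambda>0$.

- Every column of $\sigma$ is increasing, so (C1) holds.
- For $j<m$, the ratio $\sigma_{:,j+1}/\sigma_{:,j}$ is a positive multiple of $\mathbf 1+\lambda^{m-j}\xi^{M_{j+1}}+O(\lambda^{m-j+1})$. For $j=m$, it tends to a positive multiple of $z$. For $j>m$, it is a positive multiple of $z^\lambda$. All of these are increasing, so (C2) holds.
- Condition (C4) holds at $\lambda=0$ by the choice of weights, and so holds for small $\lambda$.

Since $L\mathbf 1=0$, for $s\le m$ we have
$$L\sigma_{:,s}=d_s\lambda^{m+1-s}L\xi^{M_s}.$$
For small $\lambda$, all its entries have sign $M_s$. For $s>m$, the vector $L\sigma_{:,s}$ tends to $d_s$ times the core's $Lz$ with entries repeated. All of these entries have sign $M_{m+1}$. Lemmas 3.2 and 3.3 finish the proof. ∎

**Proof of Corollary 4.2.** A spotlight open only to type 3 corresponds in (2) to a positive multiple of $\xi=(0,0,1)^\top$. Its response is positive in the core, and hence for small $\lambda$. ∎

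### A.4 The proof of Theorem 4.3

Use the coordinates of Section 3.2 centered at $v$, and set
$$g_j=(v_j'/v_j)^p,\qquad \bar g_i=\sum_jS_{ij}g_j,\qquad \phi_i=\eta\rho_iS_{ik}g_k. \tag{7}$$
The mixes $Q'_j$ at $v'$ are the mixes $Q_j$ reweighted by $1/h$, where $h=\bar g+\phi$. By MCR, $S_{ik}$ is increasing in $i$. Hence so is $\phi_i$.

Suppose that $v'\ge v$, and let $K=\max_jv'_j/v_j\ge1$. Then $1\le\bar g_i\le K^p$. So $h_i=(1+\phi_i)\chi_i$ with $1\le\chi_i\le K^p$.

Reweighting by $1/(1+\phi)$ strictly lowers the mean type. By Lemma 3.1, a further reweighting by $1/\chi$ multiplies it by at most $K^{p\tau(R^*)}=K$. Thus $v'_j<Kv_j$ for every $j$, contradicting the definition of $K$. ∎

### A.5 The proof of Theorem 5.1

Decrease $R$ so that $2p\tau(R)<1$. By Lemma 3.2(b), every configuration below is then stable. Put $k=m+1$ and $d_j=3^{-j}$, so that $jd_j$ is decreasing.

*Step 1: a skeleton with two types and $m$ venues.* For $a\in\{1,2\}$ and $j\le m$, let
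$$\bar\theta=(1,\sqrt R),\qquad \bar\sigma_{aj}=d_j(1+ja),\qquad \bar Q_{ja}\propto\bar\sigma_{aj}^{1/\alpha}.$$
The rows of $\bar B$ are $\bar B_j=b_j(-1,1)$ with $b_j>0$. Let $W=-(I+p\bar B\bar S)M$.

We claim that there are symmetric positive definite matrices $H^1,H^2$ with
$$b_j\Big(\frac{H^2_{js}}{\bar\sigma_{2j}}-\frac{H^1_{js}}{\bar\sigma_{1j}}\Big)=W_{js}\qquad(j,s\le m). \tag{8}$$
For $j\ne s$, equations $(j,s)$ and $(s,j)$ form a linear system in $H^1_{js}$ and $H^2_{js}$. It is nonsingular because $\bar\sigma_{2j}/\bar\sigma_{1j}=(1+2j)/(1+j)$ is increasing in $j$. Equation $(j,j)$ has solutions with both unknowns arbitrarily large. Choosing them large makes both matrices positive definite, which proves the claim.

Let $\zeta>0$ be small. Choose $(m+2)\times m$ matrices $U^a$ with $(U^a)^\top U^a=\zeta H^a$, whose columns are orthogonal to both $\mathbf 1$ and $(1,2,\dots,m+2)^\top$. This is possible because the orthogonal complement of these two vectors has dimension $m$. Let $U$ be $U^1$ stacked on $U^2$.

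*Step 2: splitting each type into a cluster.* The *ordinary* types are the $2m+4$ pairs $i=(a,l)$ with $1\le l\le m+2$, in lexicographic order. For small $\lambda>0$ and $j\le m$, set
$$\theta_i=\bar\theta_a+\lambda^2l,\qquad \pi_i=a+\lambda l,\qquad \sigma_{ij}=d_j(1+j\pi_i)+\lambda U_{ij},\qquad Q_{ji}\propto\sigma_{ij}^{1/\alpha}.$$
In the rest of the proof, $\rho,S,B,L$ refer to this $m$-venue configuration.

We need the following inequalities for consecutive ordinary types:
$$\frac{\sigma_{i+1,1}}{\sigma_{i1}}<\dots<\frac{\sigma_{i+1,m}}{\sigma_{im}}<\frac{\pi_{i+1}}{\pi_i},\qquad \rho_i<\rho_{i+1}. \tag{9}$$
Suppose first that $U=0$. Within cluster $a$, the logarithms of the ratios in (9) are $\lambda j/(1+ja)+O(\lambda^2)$ for $j\le m$, and $\lambda/a+O(\lambda^2)$ for the last one. Across the two clusters, the ratios tend to $(1+2j)/(1+j)$ and to $2$. So all inequalities in (9) hold with margins at least a constant times $\lambda$. Including $U$ changes each side by $O(\lambda\sqrt\zeta)$. We can therefore fix $\zeta$ so that (9) holds for all small $\lambda$.

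Next we compute $BU$. Since $\theta_i=\bar\theta_a+O(\lambda^2)$, we can write
$$B_{ji}=E_{ja}\,\sigma_{ij}^{1/\alpha}+O(\lambda^2),$$
where $E_{ja}$ does not depend on $l$ and $E_{ja}\bar\sigma_{aj}^{1/\alpha}\to\bar B_{ja}/(m+2)$. Also,
$$\sigma_{ij}^{1/\alpha}=\bar\sigma_{aj}^{1/\alpha}\Big(1+\frac{\lambda\,(jd_jl+U^a_{lj})}{\alpha\bar\sigma_{aj}}\Big)+O(\lambda^2).$$
Multiply by $U^a_{ls}$ and sum over $l$. By orthogonality, the constant term and the term linear in $l$ vanish. Summing over $a$ and using (8) gives
$$BU=\frac{\lambda\zeta}{\alpha(m+2)}\big(W+o(1)\big).$$
Since $BS\to\bar B\bar S$, it follows that
$$LU=\frac{\lambda\zeta}{\alpha(m+2)}\big(M+o(1)\big). \tag{10}$$

We also need the sign of $L\pi$. We have $B\pi\to b$. The range of $\bar B$ is spanned by $b$, so $p\bar B\bar Sb=\ell b$ for some $\ell$, and $|\ell|<1$ by stability. Therefore
$$L\pi\to-\frac b{1+\ell}<0. \tag{11}$$

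Fix $\lambda$ so small that the following all hold:

- the inequalities (9);
- $LU$ has sign pattern $M$, and $L\pi<0$;
- the ordinary types are increasing and lie below $R$;
- for the last ordinary type $i$, the ratio $jd_j/\sigma_{ij}$ is increasing in $j\le m$.

The last condition is available because this ratio tends to $j/(1+2j)$.

*Step 3: adding the star type and the top venue.* Add a highest type $*$ with $\theta_*=R$, and add venue $k$. For small $\epsilon>0$ and a constant $\Lambda>0$, put
$$\sigma_{ik}=\epsilon\rho_i\pi_i,\qquad y_i=1\qquad(i\text{ ordinary}),$$
$$\sigma_{*j}=\frac{\Lambda jd_j}{\epsilon}\quad(j\le k),\qquad y_*=\Big(\frac{\epsilon^2}\Lambda\Big)^{1/\alpha}.$$
Define the mixes by (C3), and mark the matrices of this enlarged configuration with a superscript $\epsilon$.

The configuration is admissible for small $\epsilon$.

- The row sums are $\rho_i(1+\epsilon\pi_i)$ for ordinary types and of order $1/\epsilon$ for the star. This gives (C1).
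- For consecutive ordinary types, (C2) follows from (9). For the last ordinary type $i$ and the star, $\sigma_{*j}/\sigma_{ij}$ is increasing in $j\le m$ and has order $1/\epsilon$ there. At $j=k$ it has order $1/\epsilon^2$. So (C2) holds for this pair too.
- By (C2) and (C3), impacts are increasing in $j$. Since $jd_j$ is decreasing, (C4) holds.

At venue $k$, the mix is proportional to $(\rho_i\pi_i)^{1/\alpha}$ on ordinary types and to $(kd_k)^{1/\alpha}$ on the star. It depends on neither $\epsilon$ nor $\Lambda$. The same is therefore true of $b_*=B^\epsilon_{k*}>0$. It is also true of the star's budget share $t_*=S^\epsilon_{*k}$. Set
$$\Lambda=t_*+\frac1{pb_*}.$$

At a venue $j\le m$, the star's weight is $O(\epsilon^{1/\alpha})=o(\epsilon)$. Hence $B^\epsilon_{j*}=o(\epsilon)$, and $B^\epsilon_{ji}\to B_{ji}$ for ordinary $i$.

*Step 4: the response.* Fix $s\le k$. The response $X=L^\epsilon\sigma_{:,s}$ solves
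$$X=-B^\epsilon\big(\sigma_{:,s}+pS^\epsilon X\big). \tag{12}$$
Use the unknowns $X'=(X_1,\dots,X_m)^\top$ and $x=p\epsilon X_k$. The vector in parentheses in (12) has ordinary entries
$$\sigma_{is}+\frac{p(SX')_i+\pi_ix}{1+\epsilon\pi_i},$$
and its star entry is
$$\frac{\Lambda sd_s+t_*x}\epsilon+p\sum_{l\le m}S^\epsilon_{*l}X_l.$$

Multiply the last equation of (12) by $p\epsilon$ and let $\epsilon\to0$. The coefficients of the linear system converge to those of
$$x=-pb_*(\Lambda sd_s+t_*x),\qquad X'=-B\big(\sigma^0_s+pSX'+x\pi\big).$$
Here $\sigma^0_s=d_s\mathbf 1+sd_s\pi+\lambda U_{:,s}$ for $s\le m$, and $\sigma^0_k=0$. This limiting system is block triangular and nonsingular, so the solutions converge as well.

By the choice of $\Lambda$, its solution has $x=-sd_s<0$. Using $L\mathbf 1=0$, we obtain
$$X'=L(\sigma^0_s-sd_s\pi)=\begin{cases}\lambda\,LU_{:,s},&s\le m,\\ -kd_k\,L\pi,&s=k.\end{cases}$$
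By (10) and (11), these vectors have sign patterns $M_{:,s}$ and $\mathbf 1$ respectively. Thus, for small $\epsilon$, the matrix $L^\epsilon\sigma$ has the required signs. Lemmas 3.2 and 3.3 finish the proof. ∎

### A.6 The proof of Theorem 5.3

Use the notation (7), and write $\tau=\tau(R)$. Let $P'_j$ be $Q'_j$ reweighted by $\theta$. Since $Q_j\propto Q'_jh$,
$$\frac{v_j}{v'_j}=\frac{\mathbb E_{P'_j}h}{\mathbb E_{Q'_j}h}. \tag{13}$$
Set $\Delta=g_{\max}-g_{\min}$ and $\bar\phi=\mathbb E_{Q'_k}\phi>0$.

*Step 1: $\Delta<\bar\phi$.* By (3), we have $|\mathbb E_{P'_j}\bar g-\mathbb E_{Q'_j}\bar g|\le\tau\Delta$. Since $\phi$ is increasing and $P'_j\le RQ'_j$,
$$0\le\mathbb E_{P'_j}\phi-\mathbb E_{Q'_j}\phi\le(R-1)\,\mathbb E_{Q'_j}\phi\le(R-1)\bar\phi.$$
Both expectations in (13) are at least $g_{\min}$. Therefore
$$-\tau\Delta\le g_{\min}\log\frac{v_j}{v'_j}\le\tau\Delta+(R-1)\bar\phi.$$
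With $\Gamma=g_{\max}/g_{\min}$, this gives
$$g_{\min}\log\Gamma\le p\big(2\tau\Delta+(R-1)\bar\phi\big).$$

Both $v$ and $v'$ are increasing in the venue index. So in
$$(g_j/g_l)^{1/p}=\frac{v'_j}{v'_l}\cdot\frac{v_l}{v_j},$$
one factor is at most 1 and the other is at most $R$. Hence $\Gamma\le R^p$, and convexity of the exponential gives $\Gamma-1\le\frac{R^p-1}{p\log R}\log\Gamma$. It follows that
$$\Delta=g_{\min}(\Gamma-1)\le(R^p-1)\Big(\frac{2\tau}{\log R}\,\Delta+\frac{R-1}{\log R}\,\bar\phi\Big)\le\frac12\Big(\frac\Delta2+\frac54\bar\phi\Big).$$
The last step uses $\tau\le\frac14\log R$ and $\frac{R-1}{\log R}\le\frac{R+1}2\le\frac54$. Thus $\Delta\le\frac56\bar\phi$.

*Step 2: $\theta$ and $h$ are positively correlated at the top venue.* For $i<i'$ and every $j$, MCR and the monotonicity of $\rho$ give
$$S_{ij}\ge\frac{S_{ik}}{S_{i'k}}\,S_{i'j}\ge\frac{\phi_i}{\phi_{i'}}\,S_{i'j}.$$
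So $S_i$ is a mixture of $S_{i'}$, with weight $\phi_i/\phi_{i'}$, and some other probability vector. Consequently,
$$\bar g_i-\bar g_{i'}\le\Delta\Big(1-\frac{\phi_i}{\phi_{i'}}\Big). \tag{14}$$

Fix $1\le t<n$. Draw $i$ and $i'$ independently from $Q'_k$, conditioned on $i\le t<i'$. Let $\phi_-=\mathbb E\phi_i$ and $\phi_+=\mathbb E\phi_{i'}$. Then $\phi_+>\phi_-$ and $\phi_+\ge\bar\phi>\Delta$. By independence and Jensen's inequality, $\mathbb E[\phi_i/\phi_{i'}]\ge\phi_-/\phi_+$. So (14) gives
$$\mathbb Eh_{i'}-\mathbb Eh_i\ge(\phi_+-\phi_-)\Big(1-\frac\Delta{\phi_+}\Big)>0.$$

Under $Q'_k$, therefore, $h$ has positive covariance with the indicator of the types above $t$. The function $\theta$ is a constant plus a positive combination of these indicators. Hence $\operatorname{Cov}_{Q'_k}(\theta,h)>0$, which means $\mathbb E_{P'_k}h>\mathbb E_{Q'_k}h$. By (13), $v_k>v'_k$. ∎
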